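# Sharpness of Last-Iterate Rates for Online Composite Mirror Descent on a Single Three-Dimensional Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Composite mirror descent, Online learning, Last iterate, Lower bounds

## Abstract

Lei and Zhou bound the expected excess regularized risk of the last iterate of online composite mirror descent by $O(T^{-\theta}\log T)$ for small step sizes $\eta_t=\eta_1t^{-\theta}$ with $0<\theta\le\frac12$ and Lipschitz objectives. We show that this $O$ cannot be replaced by $o$, even if the problem is smooth, three-dimensional and fixed as $T$ grows. For each such schedule we construct one mirror map, one smooth regularizer and one two-point distribution such that, with the Huber loss, the bound is attained for infinitely many $T$. For $\theta=\frac12$ the minimizer is unique, the iterates are bounded, and the gradient of the mirror map is uniformly as close to the identity as desired. We also treat Lipschitz convex objectives with bounded additive i.i.d. noise. In that model, nonincreasing steps guarantee convergence of the expected last-iterate value for all strongly convex mirror maps exactly when $\sum_t\eta_t=\infty$ and $\eta_t\log t\to0$.

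## 1 Introduction

Let $\Psi:\mathbb R^d\to\mathbb R$ be a differentiable, strongly convex mirror map with Bregman distance $D_\Psi$. Given i.i.d. examples $(x_t,y_t)$, a convex loss $\phi\ge0$ and a convex regularizer $r\ge0$ with $r(0)=0$, **online composite mirror descent** (Duchi et al., 2010) starts at $w_1=0$ and sets

$$w_{t+1}=\arg\min_{w}\ \eta_t\langle w-w_t,\phi'(y_t,\langle w_t,x_t\rangle)x_t\rangle+\eta_tr(w)+D_\Psi(w,w_t).\tag{1.1}$$

Write $\mathcal E^{\phi,r}(w)=\mathbb E\,\phi(y,\langle w,x\rangle)+r(w)$, and let $w_r^*$ be a minimizer. Suppose that the data are bounded and that $\phi'$ and $r'$ are Hölder continuous with exponents $q,p\in[0,1]$. Theorem 2 of Lei and Zhou (2017) then gives

$$\mathbb E[\mathcal E^{\phi,r}(w_T)-\mathcal E^{\phi,r}(w_r^*)]=O(T^{-\theta}\log T)\tag{1.2}$$

for $\eta_t=\eta_1t^{-\theta}$, when $\eta_1$ is small and $\frac{\max(p,q)}{1+\max(p,q)}\le\theta\le\frac12$.

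The finite-dimensional lower bounds for this logarithm that we know of choose a new problem for every horizon $T$. They leave open whether each individual problem eventually does better than (1.2). We show that some problems do not.

Throughout, $\|\cdot\|$ is the Euclidean norm, $s^+=\max(s,0)$, and

$$H(s)=\int_0^s\min(\tau^+,1)\,d\tau,\qquad B(z,s)=H(z-s)+H(-z-s).$$

The Huber loss is $\phi(y,s)=B(s-y,0)$. The symbol $c_\theta$ denotes a positive constant depending only on $\theta$.

**Theorem 1.** *Let $\eta_t=\eta_1t^{-\theta}$ with $0<\theta\le\frac12$ and $0<\eta_1\le1$, and let $\phi$ be the Huber loss. On $\mathbb R^3$ there exist*

- *a continuously differentiable, $1$-strongly convex mirror map $\Psi$,*
- *a convex regularizer $r\ge0$ with $r(0)=0$ and $\|\nabla r(w)-\nabla r(w')\|\le\min(8,3\|w-w'\|)$,*
- *a uniform distribution on two examples with $\|x\|\le2$,*

*such that a minimizer $w_r^*$ exists and the iterates (1.1) satisfy*

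$$\mathbb P\big(\mathcal E^{\phi,r}(w_T)-\mathcal E^{\phi,r}(w_r^*)\ge c_\theta\,\eta_T\log T\big)\ge\tfrac15\quad\text{for infinitely many }T.$$

*For $\theta=\frac12$ and any $\varepsilon_0>0$, one can also arrange that $w_r^*$ is unique, that the iterates lie in a fixed cube, and that $\sup_w\|\nabla\Psi(w)-w\|\le\varepsilon_0$.*

These problems satisfy Assumptions 1–3 of Lei and Zhou for all $p,q\in[0,1]$ at once, with $L_q=2$ and $L_p=8$. Their step size condition holds if $\eta_1\le1/256$. For such $\eta_1$, Theorem 1 and (1.2) give

$$0<\limsup_{T\to\infty}\frac{\mathbb E[\mathcal E^{\phi,r}(w_T)-\mathcal E^{\phi,r}(w_r^*)]}{T^{-\theta}\log T}<\infty .$$

## 2 Main Results

We derive Theorem 1 from an analysis of the recursion

$$\nabla\Psi(w_{t+1})=\nabla\Psi(w_t)-\eta_t\big(\nabla F(w_{t+\iota})+N_t\big),\qquad w_1=0,\tag{2.1}$$

where $\iota\in\{0,1\}$ is fixed and the $N_t$ are i.i.d. and centered. The choice $\iota=0$ is ordinary stochastic mirror descent. The choice $\iota=1$ is the composite method with regularizer $F$ and a linear loss. A linear loss is not nonnegative, so the next two results, unlike Theorem 1, lie outside the exact assumptions of Lei and Zhou.

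All our constructions use $N_t=\xi_te_3$, where the $\xi_t$ are independent uniform signs.

### 2.1 Slowly decaying step sizes

**Theorem 2.** *Let $\eta_t\in(0,1]$ be nonincreasing and let $0\le\theta<\frac12$. Let $\mathcal T\subset\mathbb N$ be an infinite set with $\inf_{T\in\mathcal T}T^\theta\eta_T>0$. On $\mathbb R^3$ there exist a continuously differentiable $1$-strongly convex $\Psi$ and a convex $F$, with bounded Lipschitz gradient and $F(0)=\min F=0$, such that (2.1) with $N_t=\xi_te_3$ satisfies*

$$\mathbb P\big(F(w_{T_j})\ge c_\theta\,\eta_{T_j}\log T_j\big)\to1$$

*along some deterministic sequence $T_j\to\infty$ in $\mathcal T$.*

In particular, for every constant step size in $(0,1]$, the expected objective can be unbounded on one smooth problem started at a minimizer. Theorem 2 also yields an exact convergence criterion.

**Corollary 3.** *For nonincreasing $\eta_t\in(0,1]$, the following are equivalent.*

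1. *$\sum_t\eta_t=\infty$ and $\eta_t\log t\to0$.*
2. *In (2.1), $\mathbb EF(w_T)\to\min F$ for every dimension, every differentiable strongly convex $\Psi$, every differentiable Lipschitz convex $F$ with a minimizer, and all bounded centered i.i.d. noise.*

*If statement 1 fails, then even convergence in probability fails for some problem on $\mathbb R^3$ with Lipschitz $\nabla F$.*

### 2.2 Comparison with earlier work

Harvey et al. (2019) showed that the logarithm of Shamir and Zhang (2013) is necessary for nonsmooth objectives in dimension $T$. They also observed that hard instances can be concatenated into a single function (their Remark B.5). That function lives on $\ell_2$, and the concatenation loses a slowly growing factor. We borrow the idea of concatenating instances. Here they must share three coordinates and one source of noise, and no factor is lost.

In fixed dimension, Beretta, Cesari and Colomboni (2026) obtain $\Omega(T^{-1/2}\log T)$ on the line, for $\theta=\frac12$ and i.i.d. noise. Thus the worst-case order for that schedule is already known. Their objective is a multiple of $|w|$ whose slope tends to zero with the horizon. For constant steps and noise whose law may depend on the past, Beretta et al. (2026) determine the Euclidean worst case in every dimension, again over instances that depend on the horizon.

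In the other direction, Cesari and Colomboni (2026, Theorem 3) prove the Euclidean bound $O(D^2/(\eta T)+d^2G^2\eta)$ for a constant step $\eta$, initial distance at most $D$, and i.i.d. convex $G$-Lipschitz losses. Take a constant step and $\iota=0$ in Theorem 2. Their bound shows that the same objective and noise give $\sup_T\mathbb EF(w_T)=O(\eta)$ under the Euclidean mirror map. So in this case the growth is caused by the mirror map.

Lei and Zhou (2020) show that $\eta_t\to0$ and $\sum_t\eta_t=\infty$ characterize convergence of online mirror descent under positive variance and a condition linking the convexity of the risk to $\Psi$. Corollary 3 shows that more is needed under convexity alone. The condition $\eta_t\log t\to0$ is familiar from almost sure results in stochastic approximation (Benaïm, 1999); here it is necessary even for convergence in probability. Specially designed mirror maps were used for other counterexamples by Bolte and Pauwels (2022).

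**Remark 1.** The lower bound of Theorem 1 cannot hold for all large $T$. Summing (C.1) below shows that $\liminf_T\eta_T^{-1}\mathbb E[F(w_T)-\min F]<\infty$ whenever $\sum_t\eta_t^2=\infty$. Our problems depend on the step size sequence. We make no claim about the $p$-norm mirror maps or about dimensions one and two.

## 3 Ideas and Novelty in the Analysis

Write $w=(w(1),w(2),z)$. Call a pair $(\psi,F)$ of convex functions on $\mathbb R^3$ *admissible* if

- both functions are nonnegative and even in $z$;
- $\psi$ is lower semicontinuous, may take the value $+\infty$, and has $\psi(0)=0$;
- $F$ is differentiable with $\|\nabla F\|\le4$.

The associated process starts at $v_1=w_1=0$ and obeys

$$v_{t+1}=v_t-\eta_t\big(\nabla F(\tilde w_t)+\xi_te_3\big),\qquad v_t\in w_t+\partial\psi(w_t).\tag{3.1}$$

**A tilde always means evaluation at time $t+\iota$.** For either value of $\iota$, a step is the minimization of a $1$-strongly convex function, so it is uniquely defined. When $\psi$ is differentiable, (3.1) is (2.1) with $\Psi=\frac12\|\cdot\|^2+\psi$.

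We have $\|w_{t+1}-w_t\|\le\|v_{t+1}-v_t\|\le5\eta_t$. Put $\zeta_t=v_t(3)$ and $p_t=\eta_t\partial_zF(\tilde w_t)$. Then

$$\zeta_{t+1}=\zeta_t-\eta_t\xi_t-p_t,\qquad|p_t|\le4\eta_t,\qquad p_t\tilde\zeta_t\ge0,\tag{3.2}$$

where the last inequality follows from evenness and convexity.

The mechanism resembles a gas that pushes a piston and lifts a weight. Let $(a,u)$ be affine coordinates on the $(w(1),w(2))$-plane. The objective confines the noisy coordinate to $|z|\lesssim\rho u$. Collisions with this *wall* push $u$ outward with an average force of order $\eta/u$. The mirror map ties $a$ to $1+\log u$, and the objective contains a *ramp* of slope $\alpha\eta$ in $a$, where $\alpha$ is small. So when $u$ expands from $1$ to $L$, the objective rises by about $\alpha\eta\log L$. The ramp also moves a dual coordinate at a deterministic speed, which makes the rise occur at a prescribed time.

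The first lemma quantifies the force. It is proved in Appendix A.

**Lemma 4.** *Let (3.2) hold, with $\zeta_t$ a function of $\xi_1,\dots,\xi_{t-1}$. Let $I$ be a finite interval of times on which $10\eta_t\le A$, and set $Q=\sum_{t\in I}\eta_t^2$ and*

$$\Pi_t(A)=A|p_t|\,\mathbf 1\{|\tilde\zeta_t|\le4A\}+\eta_t^2\,\mathbf 1\{|\tilde\zeta_t|>A/2\}.$$

*Then $\mathbb P\big(\sum_{t\in I}\Pi_t(A)<Q/8\big)\le256A^2/Q$.*

For integers $L\ge100$ and $t_*<T$, define

$$\alpha=10^{-4},\quad h=L^{-3},\quad\eta=\eta_T,\quad S=\frac{\sum_{t=t_*}^{T-1}\eta_t}{1-1/L},\quad\delta=\alpha\eta S,\quad s_t=\frac1S\sum_{i=t_*}^{t-1}\eta_i.\tag{3.3}$$

Let $n_k$ be the first $t\ge t_*$ with $s_t\ge kh$. Both constructions use the functions

$$\lambda(u)=\begin{cases}u,&u\le1,\\1+\log u,&u\ge1,\end{cases}\qquad\Gamma(a)=\alpha\eta h\,H\Big(\frac{a-1-h}{h}\Big).$$

The function $\lambda$ is concave and $C^1$, with $\lambda(u)\le u$. The ramp $\Gamma$ vanishes for $a\le1+h$ and has slope $\alpha\eta$ for $a\ge1+2h$. Hence

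$$a\ge1+\log L\quad\Longrightarrow\quad\Gamma(a)\ge\alpha\eta(\log L-2h).\tag{3.4}$$

In the second lemma, proved in Appendix B, $X$ and $W$ are rescaled dual coordinates. Conditions (c) and (d) express the approximate relation $u=(1-X)/(1-W)$.

**Lemma 5.** *In the setting of Lemma 4, let the steps be nonincreasing, let $\rho>0$, and assume $\eta_{t_*}\le\frac12\min(\rho,hS)$. Let $X_t,W_t,a_t$, $t_*\le t\le T$, be random sequences with $X$ and $W$ nondecreasing. Suppose that the following hold on an event $\Omega$, for all times and steps in this range.*

*(a) $|X_{t_*}|\le h$, $W_{t_*}\ge0$, $X_{n_1}\le5h$, and $X_{t+1}-X_t\le h$.*

*(b) If $\tilde a_t\ge1+2h$ and $\tilde W_t-\tilde X_t\ge h$, then $X_{t+1}-X_t=\eta_t/S$.*

*(c) If $X_t\le1-h$, $1<U\le L$ and $1-X_t\ge U(1-W_t+h)$, then $a_t\ge1+\log U$.*

*(d) If $\tilde X_t\le1-h$, $2\le U\le2L$ and $1-\tilde X_t\le U(1-\tilde W_t-h)$, then*

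$$\delta(W_{t+1}-W_t)\ge\max\big(\rho|p_t|\,\mathbf 1\{|\tilde\zeta_t|\le32\rho L\},\ \eta_t^2\,\mathbf 1\{|\tilde\zeta_t|>2\rho U\}\big).$$

*Then $\mathbb P(a_T\ge1+\log L)\ge\mathbb P(\Omega)-7\rho^2L^9/\delta$.*

It remains to fit infinitely many copies of the mechanism into $\mathbb R^3$. For $\theta<\frac12$ we place them at growing scales. For $\theta=\frac12$ we place them in shrinking cubes. There an extra term in the mirror map keeps the noise away from the wall until shortly before the horizon.

## 4 Proving Main Results

We construct $\psi=\sum_{j\ge1}\psi_j$ and $F=F_0+\sum_{j\ge1}F_j$ in stages. Stage $j$ adds $\psi_j$ and $F_j$ and selects a large horizon $T=T_j$. Asymptotic notation refers to $T\to\infty$ with all earlier choices fixed, and inequalities are asserted for large $T$. A summand of $F$ *acts* in step $t$ if its gradient at $\tilde w_t$ is nonzero. We will ensure that

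$$\sum_{j\ge1}\big(\sup\|\nabla F_j\|+\operatorname{Lip}(\nabla F_j)\big)\le\tfrac12.\tag{4.1}$$

**Stability.** For a fixed horizon, the process (3.1) changes arbitrarily little, uniformly in the signs, under either of these operations:

- adding to $\psi$ and $F$ convex functions with small enough Lipschitz constants, preserving admissibility;
- replacing a summand $\chi$ of $\psi$ by its Moreau envelope $\min_{w'}\{\chi(w')+\frac n2\|\cdot-w'\|^2\}$ with $n$ large enough.

Indeed, the minimizer of a $1$-strongly convex function moves by at most the Lipschitz constant of a convex perturbation. Minimizers also converge when lower semicontinuous $1$-strongly convex functions increase pointwise to a proper limit. The claim follows by induction on $t$, since $\nabla F$ is continuous and there are finitely many sign sequences.

The envelope is convex and has a Lipschitz gradient. For nonnegative $\chi$, it preserves the zero set, evenness, independence of $z$, and any Lipschitz bound. If $\chi$ is affine near a point, so is the envelope for large $n$.

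### 4.1 The construction for θ < 1/2

We treat two cases together.

- **Case I** (Theorem 2). Take $T\in\mathcal T$, $F_0=0$, $L=\lfloor T^{(1-2\theta)/20}\rfloor$, $\rho=L$ and $t_*=1$.
- **Case II** (Theorem 1, $0<\theta<\frac12$). Take $F_0=2B(z,1)$, $L=\lfloor T^{\theta(1-2\theta)/20}\rfloor$, $\rho=L^{-2}$ and $t_*=\lceil L^{5/\theta}\rceil$.

Since $\delta\ge\alpha\eta^2(T-t_*)$, in both cases we have

$$L^{20}t_*=O(\delta),\qquad\eta_{t_*}\le\rho L^{-1}\min(\rho,1).\tag{4.2}$$

As $S\ge\delta$, the step size assumption of Lemma 5 holds.

**Step 1: The new terms.** Put $u=w(2)/L^4$ and $a=w(1)/L^2-u+\frac12$. Define

$$\chi=\begin{cases}\delta\,[u-\min(a,\lambda(u))],&|a|,|u|\le L,\\+\infty,&\text{otherwise,}\end{cases}\qquad F_j=\Gamma(a)+L^{-1}B(z,\rho u).$$

The function $\chi$ is convex and nonnegative, and it vanishes on the ball of radius $L^2/6$ about the origin. Also $F_j(0)=0$, and both $\sup\|\nabla F_j\|$ and $\operatorname{Lip}(\nabla F_j)$ are $O(1/L)$.

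Consider the process with $\chi$ and $F_j$ added to the earlier terms. No summand of $\psi$ depends on $z$, so $z_t=\zeta_t$. Set

$$X=-L^2v(1)/\delta,\qquad W=\big(L^2v(1)+L^4v(2)\big)/\delta.$$

The summands of $F$ have the following effects.

- The new ramp adds $\eta_t\Gamma'(\tilde a_t)/\delta\in[0,\eta_t/S]$ to $X$ and leaves $W$ unchanged.
- The gradient of an earlier ramp, with parameter $L_i$, is a nonnegative multiple of $(1,-L_i^{-2},0)$. So it increases $X$, and it increases $W$ by at least twice as much. It does not act if $\tilde u_t\ge1$, because then $w(1)\le2L^3\le L_i^{-2}w(2)$ at $\tilde w_t$.
- The wall of each stage $i\le j$ leaves $X$ unchanged. It adds to $\delta W$ at least $\rho$ times the absolute value of its contribution to $p_t$. This follows from $|\partial_zB|\le-\partial_sB$ and $L^4\rho_iL_i^{-4}\ge\rho$.
- The term $F_0$ changes neither $X$ nor $W$, and it does not act when $|\tilde z_t|\le32\rho L$.

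Thus $X$ and $W$ are nonnegative and nondecreasing.

**Step 2: Optimality conditions.** The point $(a_t,u_t)$ maximizes

$$-X_ta+(W_t-1)u+\min(a,\lambda(u))-E(a,u)$$

over $[-L,L]^2$, where $\delta E=\frac12(w(1)^2+w(2)^2)+\sum_{i<j}\psi_i$. The earlier $\psi_i$ have Lipschitz gradients. So $|\partial_aE|+|\partial_uE|=O(L^9/\delta)\le h/2$ on this square. Dropping the index $t$, we obtain

$$X\le1-h\ \Longrightarrow\ a\ge\lambda(u),\tag{4.3}$$

$$u<L\ \Longrightarrow\ (1-X)\lambda'(u)\le1-W+h/2,\tag{4.4}$$

$$X\le1-h,\ u>1\ \Longrightarrow\ (1-X)/u\ge1-W-h/2.\tag{4.5}$$

For (4.3), increasing $a$ would otherwise improve the value. For (4.4), increase $u$ with $a-\lambda(u)$ fixed; if $a=L$, increase $u$ alone and use $X\ge0$. For (4.5), decrease $u$ with $a-\lambda(u)$ fixed, which is feasible by (4.3).

By (4.4), an earlier ramp can act only when $\tilde W_t-\tilde X_t\le h/2$.

**Step 3: The conditions of Lemma 5.** The last observation gives (b).

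Under the hypothesis of (c), inequality (4.4) excludes $u<U$. Then (4.3) gives $a\ge1+\log U$.

Under the hypothesis of (d), inequality (4.5) gives $\tilde u_t\le U$. If $|\tilde z_t|>2\rho U$, the new wall therefore adds at least $\eta_t\rho L^{-1}\min(\rho,1)\ge\eta_t^2$ to $\delta W$. The other bound in (d) follows from Step 1.

For (a), each increment of $X$ is at most $4L^2/\delta$. By (4.2), both the increments and $X_{t_*}$ are at most $h/2$. Split $X=X^{\rm new}+X^{\rm old}$ according to the ramp that contributes. Then $X^{\rm new}_{n_1}\le2h$, and $W\ge2X^{\rm old}$ at all times. If an earlier ramp acts in a step $t<n_1$, then

$$\tilde X_t^{\rm old}\le\tilde X_t^{\rm new}+h/2\le5h/2.$$

Hence $X_{n_1}^{\rm old}\le3h$ and $X_{n_1}\le5h$.

Now $\rho^2L^9/\delta\to0$. Lemma 5 and (3.4) show that, for a suitable $c_\theta$ and large $T_j$,

$$\mathbb P\big(F_j(w_{T_j})>c_\theta\eta_{T_j}\log T_j\big)\ge1-2^{-j}.\tag{4.6}$$

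Let $\psi_j$ be a Moreau envelope of $\chi$ for which (4.6) still holds.

**Step 4: Passing to the limit.** Choose the horizons so large that (4.1) holds and, for every $j$,

- all later $\psi_i$ vanish on the ball of radius $5T_j$;
- the later $F_i$ have total Lipschitz constant small enough to preserve (4.6).

The first $T_j$ iterates always lie in that ball, so the later $\psi_i$ do not affect them. The series for $\psi$ is locally finite, so $\psi$ is $C^1$. The limit pair is admissible and has $F(0)=0$. Since $F\ge F_j$, (4.6) holds for the limit process with $F$ in place of $F_j$.

Case I proves Theorem 2. □

### 4.2 The construction for θ = 1/2

Let $\eta_t=\eta_1t^{-1/2}$ and $F_0=2\sum_{i=1}^3B(w(i),1)$, where $w(3)=z$. In this subsection $\psi$ and $F$ first denote the sums of the terms already chosen. We maintain the following invariant:

> There is a cube $\mathcal Q=o+[-4b,4b]^3$, with $o(3)=0$, on which $F=0$ and $\psi$ is affine.

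Initially $\mathcal Q=[-1,1]^3$. Write $\bar w=w-o$.

**Step 1: Returning to the cube.** Add $\kappa\sum_{i=1}^3B(\bar w(i),b)$ to $F$, with $\kappa>0$ as small as desired. We use the implication 1 ⇒ 2 of Corollary 3, which is proved independently in Appendix C. It shows that $\mathbb P(\|\bar w_t\|_\infty\le3b/2)\to1$. Fix $t_0$ such that this probability is at least $0.9$ and

$$5\eta_{t_0}\le b/10,\qquad2\sum_{s\ge t_0}\exp\big(-\kappa b^2/(2\eta_s)\big)\le0.1.\tag{4.7}$$

After reflecting one or both of the first two coordinates if necessary, the event

$$\Omega_0=\{\|\bar w_{t_0}\|_\infty\le3b/2,\ \bar w_{t_0}(1)\ge0,\ \bar w_{t_0}(2)\le0\}$$

has probability at least $0.225$. From now on we regard $\Omega_0$ as a fixed set of sign sequences $(\xi_1,\dots,\xi_{t_0-1})$.

**Step 2: The new terms.** In (3.3), take $L=\lfloor T^{1/200}\rfloor$ and $t_*=T-\lceil TL^{-7}\rceil$. Then $\eta\asymp L^{-100}$ and $\delta\asymp L^{-7}$. Put

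$$\sigma=L\delta\asymp L^{-6},\qquad\epsilon=L\sigma\asymp L^{-5},\qquad\beta=L^{-11},\qquad\rho=L^{-40},$$

$$a=1+\frac{\bar w(1)+b/2}{\sigma},\qquad u=1+\frac{\bar w(2)-b/2}{\sigma}.$$

Define

$$\chi=\delta\big[u-\min(a,\lambda(u))+\max(u-1,|z|/\sigma)\big],$$

$$G=\Gamma(a)+2\eta B(z/\rho,u)+L^{-50}H(1-u)+\gamma H(3-u).$$

We call the four summands of $G$ the *ramp*, the *wall*, the *guide* and the *timer*. Let

$$\tau_t=\gamma\eta_t/\delta,\qquad J_t=\sum_{i=t_0}^{t-1}\tau_i,$$

and choose $\gamma$ so that $J_{t_*}=1+2\beta$. Then $\gamma\asymp L^{-107}$. The function $\chi$ is $O(1/L)$-Lipschitz, and both $\sup\|\nabla G\|$ and $\operatorname{Lip}(\nabla G)$ tend to zero.

Choose $g_0\in\partial\chi(0)$ with $g_0(3)=0$. Add $\chi-\chi(0)-\langle g_0,\cdot\rangle$ to $\psi$, and add $G$ to $F$. Let $\hat v=v-\nabla\psi(o)+g_0$, where $\psi$ is the old function. This shift does not change the third coordinate. In the interior of $\mathcal Q$, the primal-dual relation becomes $\hat v\in w+\partial\chi(w)$. Set

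$$X=-L\big(\hat v(1)-o(1)+b/2\big),\qquad W=L\big(\hat v(2)-o(2)-b/2\big),$$

where $o(1),o(2)$ are coordinates of the center. By stability, on $\Omega_0$ we have $X_{t_0},W_{t_0}\in[-3bL,0]$ and $|\zeta_{t_0}|\le2b$.

**Step 3: A model process.** Condition on a sequence in $\Omega_0$. Starting from $\hat v_{t_0}$, run (3.1) with $\chi$ in place of $\psi$ and with the objective

$$G+\kappa\big[H(\bar w(1)-b)+H(-\bar w(2)-b)+B(z,b)\big].$$

This model satisfies (3.2). It coincides with the actual process as long as it stays in

$$\operatorname{int}\mathcal Q\cap\{\bar w(1)>-b,\ \bar w(2)<b\}.\tag{4.8}$$

We now analyze the model. Both $X$ and $W$ are nondecreasing, and $\|w_t-\hat v_t\|=O(1/L)$. If the first $\kappa$-term acts, then $X_{t+1}\le-bL$. If the second acts, then $\tilde u_t<1$ and $W_{t+1}\le-bL$. In one step, $G$ adds at most $\eta_t/S=O(L^{-93})$ to $X$ and at most $O(L^{-43})$ to $W$. These are therefore bounds on the increments of $X^+$ and $W^+$.

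The relation $\hat v\in w+\partial\chi(w)$ provides $\mu,\nu\in[0,1]$ such that

$$X=1-\mu-\epsilon(a-1),\qquad W=\epsilon(u-1)+1-\mu\lambda'(u)+\nu.\tag{4.9}$$

They have the following properties.

- If $\mu>0$, then $a\ge\lambda(u)$. If $\mu<1$, then $a\le\lambda(u)$.
- If $\nu>0$, then $|z|\le\sigma(u-1)$. If $\nu<1$, then $|z|\ge\sigma(u-1)$.
- If $\nu=1$, then $\zeta=z$. If $z\ne0$, then $|\zeta|\ge(1-\nu)/L$.

In particular,

$$1-\mu\le X^++\epsilon(u-1)^+,\qquad\text{and}\qquad u<1\ \Longrightarrow\ W\le X^+.\tag{4.10}$$

Call step $t$ *saturated* if $\tilde u_t\ge1$ and $|\tilde z_t|\ge\rho(\tilde u_t+1)$. In such a step the wall adds $2\eta\eta_t/\delta\ge\eta_t/S+\tau_t$ to $W$. Put $Z=W-X^+$.

**Claim.** *Suppose that $\tilde X_t\le1$ and $\tilde Z_t<1+\epsilon h$. Then either step $t$ is saturated, or $\tilde u_t\le1+h$ and $X_{t+1}^+=X_t^+$. In both cases $Z_{t+1}-Z_t\ge\tau_t$.*

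To prove this, evaluate (4.9) at time $t+\iota$. Suppose that $u>1+h$ and the step is not saturated. Then $|z|<\rho(u+1)<\sigma(u-1)$, so $\nu=1$. Moreover $1-\mu\ge X^+$: use $X\le1$ if $\mu=0$, and $a\ge\lambda(u)>1$ otherwise. Thus $Z\ge1+\epsilon h$, a contradiction.

Suppose next that $u\le1+h$. Then the timer adds $\tau_t$ to $W$. If the ramp acts, then $a>1+h\ge\lambda(u)$. This gives $\mu=1$ and $\tilde X_t<-\epsilon h$, so $X_{t+1}<0$. The claim follows.

**Step 4: Two noise estimates.** Let $\kappa'=\kappa b/2$. Whenever $\zeta_t>2b$, we have $\tilde z_t\ge3b/2$ and hence $p_t\ge\kappa'\eta_t$. If $\zeta_t>3b$ at some time, then considering the last crossing of $2b$ gives an $s\ge t_0$ with

$$-\sum_{i=s}^{t-1}\eta_i(\xi_i+\kappa')\ge b/2.$$

For fixed $s$, the exponential of $2\kappa'/\eta_s$ times the left side is a supermartingale in $t$, because $\cosh x\le e^{x^2/2}$ and the steps decrease. Apply the maximal inequality and sum over $s$ and both signs. By (4.7), the event $\Omega_1=\{\sup_{t\ge t_0}|\zeta_t|\le3b\}$ has probability at least $0.9$.

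Next, (3.2) gives

$$\zeta_{t+1}^2-\zeta_t^2\le-2\eta_t\xi_t\zeta_t-2p_t\tilde\zeta_t+65\eta_t^2.$$

So the nonnegative sum $\sum_{t=t_0}^{T-1}p_t\tilde\zeta_t$ has expectation $O(\log T)$. The event $\Omega_2$ that it is at most $L$ has probability tending to one.

From now on we work on $\Omega=\Omega_1\cap\Omega_2$. Consider a step with $\tilde u_t\ge1$ and $\tilde W_t\le1-\beta$. By (4.9), $\nu\le1-\beta$. If the wall acts, then $|\tilde\zeta_t|\ge\beta/L$, and the wall adds at most $\rho|p_t|/\delta$ to $W$. Its total contribution to $W$ over all such steps is therefore at most

$$\frac{\rho L^2}{\delta\beta}=O(L^{-20})\le\frac\beta{10}.\tag{4.11}$$

**Step 5: The expansion does not start early.** Let $t_c$ be the last time with $J_{t_c}\le1-2\beta$. We show by induction that

$$X_t\le\beta/10,\qquad W_t\le J_t+\beta/2\qquad(t_0\le t\le t_c).\tag{4.12}$$

Assume this up to a time $t<t_c$. Then $\tilde X_i\le1$ and $\tilde W_i\le1-\beta$ for $t_0\le i\le t$. By the Claim, $X^+$ grows only in saturated steps, and by no more than the wall adds to $W$. So (4.11) gives $X_{t+1}\le\beta/10$.

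By (4.10), any step $i\le t$ with $\tilde u_i<1$ ends with $W_{i+1}\le\beta/5$. After the last such step, or after $t_0$ if there is none, only the wall and the timer change $W$. Hence $W_{t+1}\le\beta/5+\beta/10+J_{t+1}$. This proves (4.12).

We have $J_{t_*}-J_{t_c}\le5\beta$ and $\eta_t/S\asymp L^7\tau_t$. Therefore $\sum_{t=t_c}^{t_*-1}\eta_t/S=O(L^{-4})$, and

$$X_{t_*}\le h,\qquad X_T\le h+1-1/L<1.$$

After $t_c$, a step with $\tilde u_t<1$ ends with $W\le2$, by (4.10). Any other step adds at most $3\eta_t/(\alpha S)$ to $W$. So $W_T=O(1)$.

These bounds, the initial bounds and $\Omega_1$ keep the model inside (4.8) up to time $T$. On $\Omega$ it thus coincides with the actual process.

**Step 6: The expansion starts on time.** If $\tilde X_t\le-\epsilon$, then $\tilde a_t\ge2$ by (4.9), and the ramp adds $\eta_t/S$ to $X$. Since $\sum_{t=t_0}^{t_*-1}\eta_t/S\asymp L^7$ and $X_{t_0}\ge-3bL$, we obtain $X_{t_*}\ge-\epsilon$.

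If $\tilde W_t\le-\beta/4$, then $1-\tilde u_t\ge\beta$ by (4.9), and the guide adds at least $L^{40}\tau_t$ to $W$. Let $t'$ be the first time with $J_{t'}\ge\beta/4$. It follows that $W_{t'}\ge-\beta/4$. By (4.12), $Z_{t'}\ge-\beta/2$.

In each later step, either the Claim gives $Z_{t+1}\ge Z_t+\tau_t$, or $\tilde Z_t\ge1+\epsilon h$. In the second case $Z_{t+1}\ge1+\epsilon h-\eta_t/S\ge1+\beta$. Since $J_{t_*}-J_{t'}\ge1+3\beta/2$, we conclude that $Z_t\ge1+\beta$ on $[t_*,T]$.

Equations (4.9) and (4.10), together with $1-\lambda'(u)\le(u-1)^+$, give $Z-1\le3(u-1)^+$. Thus

$$W_t\ge1+\beta,\qquad u_t\ge1+\beta/3\qquad(t_*\le t\le T).\tag{4.13}$$

**Step 7: The conditions of Lemma 5.** We apply the lemma to $X$, $W'=W-1$ and $a$. Its step size assumption is clear. From time $t_*$ on, only the ramp changes $X$. So (a) and (b) follow from Steps 5 and 6.

For (c), suppose that $u<U\le L$. By (4.9), $\mu/U\le1-W'+\epsilon L$. By (4.10) and $X\ge-\epsilon$, we have $\mu\ge1-X-2\epsilon L$. Hence

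$$1-X\le U(1-W'+3\epsilon L)<U(1-W'+h),$$

contrary to the hypothesis. So $u\ge U$. If $\mu>0$, then $a\ge1+\log U$. If $\mu=0$, then $a=1+(1-X)/\epsilon\ge1+h/\epsilon\ge1+\log L$.

For (d), only the wall contributes to $p_t$ when $|\tilde\zeta_t|\le32\rho L$. This gives the first bound. Since $\eta_t\le2\eta$ on $[t_*,T]$, the second bound holds in every saturated step. It remains to show that $|\tilde\zeta_t|>2\rho U$ forces saturation.

- If $\nu<1$, then (4.13) gives $|z|\ge\sigma(u-1)\ge\rho(u+1)$.
- If $\nu=1$, then $z=\zeta$ and $\mu/u\ge1-W'>0$. Thus $a\ge1$, and so $\mu\le1-X$. Hence $u\le(1-X)/(1-W')\le U$, and $|z|>2\rho U\ge\rho(u+1)$.

Here $\rho^2L^9/\delta\to0$, and $0.225\cdot0.9>\frac15$. Lemma 5 and (3.4) therefore give, for the actual process and large $T_j$,

$$\mathbb P\big(G(w_{T_j})>c_{1/2}\,\eta_{T_j}\log T_j\big)\ge\tfrac15,\qquad c_{1/2}=\alpha/400.\tag{4.14}$$

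**Step 8: Passing to the limit.** Let $F_j$ be the sum of $G$ and the term added in Step 1. Let $\psi_j$ be a Moreau envelope of $\chi-\chi(0)-\langle g_0,\cdot\rangle$ that preserves (4.14).

Near the point $(a,u,z)=(0,4,0)$, all terms of the objective vanish and $\chi$ is affine. If the envelope parameter is large enough, the invariant therefore holds on a new cube inside $o+[-b,b]^3$.

The Lipschitz constants of $\psi_j$, $F_j$ and $\nabla F_j$ can be made arbitrarily small. Choose them so that (4.1) holds, so that $\sum_j\sup\|\nabla\psi_j\|\le\min(\varepsilon_0,\frac12)$, and so that each tail of the series preserves the earlier instances of (4.14).

The cubes shrink to a point $w^*\in[-1,1]^3$, at which every $F_j$ vanishes. Both series converge in $C^1$ on compact sets, and the limit pair is admissible. The terms added in Step 1 make $w^*$ the only zero of $F$. Finally, (4.14) holds for the limit process and every $j$, with $F$ in place of $G$.

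### 4.3 Realization as a learning problem

*Proof of Theorem 1.* Take $\iota=1$. Use Case II of Section 4.1 if $\theta<\frac12$, and Section 4.2 if $\theta=\frac12$. Define

$$\Psi=\tfrac12\|\cdot\|^2+\psi,\qquad g=\nabla F(0),\qquad r(w)=F(w)-F(0)-\langle g,w\rangle.$$

By (4.1), $r$ has the stated properties and $\|g\|\le\frac12$. Moreover $g(3)=0$, and $g=0$ if $\theta<\frac12$. Take the examples

$$x_t=g+\xi_te_3,\qquad y_t=-25.$$

Consider a coordinate $i$ for which $F_0$ contains $2B(w(i),1)$. In the process (3.1) we have $|v_t(i)-w_t(i)|\le\frac12$. If $v_t(i)\ge8$, then $\tilde w_t(i)\ge2$ and $\partial_iF(\tilde w_t)\ge\frac32$, so $v_t(i)$ decreases in that step. The same argument applies on the negative side. Steps have length at most $5$, so $|v_t(i)|\le13$ and $|w_t(i)|\le14$ for all $t$.

It follows that $|\langle w_t,g\pm e_3\rangle|\le24$. The Huber loss thus has derivative $1$ along the process, and the optimality condition of (1.1) is exactly (3.1).

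Since $B(s,0)\ge s-\frac12$, with equality for $s\ge1$, we have

$$\mathcal E^{\phi,r}(w)\ge F(w)-F(0)+\tfrac{49}2.$$

Equality holds at every iterate. It also holds at a zero of $F$, namely $0$ if $\theta<\frac12$ and $w^*$ if $\theta=\frac12$. That point therefore minimizes $\mathcal E^{\phi,r}$, uniquely when $\theta=\frac12$, and the excess regularized risk of $w_T$ equals $F(w_T)$. The theorem follows from (4.6) and (4.14). □

## Appendix

### A Proof of Lemma 4

Let $\varphi(s)=A^2(1-\cos(s/A))$ for $|s|\le\pi A$, and $\varphi(s)=2A^2$ otherwise. Then $\varphi'$ is $1$-Lipschitz, is bounded by $A$, and vanishes outside $[-\pi A,\pi A]$. Also $\varphi''\ge\frac12$ on $[-A,A]$.

The path from $\zeta_t$ through $\zeta_t-\eta_t\xi_t$ to $\zeta_{t+1}$ stays within $5\eta_t\le A/2$ of $\tilde\zeta_t$. Apply Taylor's formula on the first segment and the mean value theorem on the second. This gives

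$$\varphi(\zeta_{t+1})-\varphi(\zeta_t)\ge-\eta_t\xi_t\varphi'(\zeta_t)+\eta_t^2/4-\Pi_t(A).$$

Summing over $I$ yields $\sum_{t\in I}\Pi_t(A)\ge Q/4-2A^2-M$. Here $M=\sum_{t\in I}\eta_t\xi_t\varphi'(\zeta_t)$ is a sum of martingale differences, so $\mathbb EM^2\le A^2Q$.

We may assume that $256A^2\le Q$, and then $2A^2\le Q/16$. Chebyshev's inequality gives $\mathbb P(M>Q/16)\le256A^2/Q$. □

### B Proof of Lemma 5

Let $K=L^3-L^2$, $I_k=[n_k,n_{k+1})$ and $m_k=1-kh$. Then $n_0=t_*$, $n_K=T$ and $m_K=1/L$. Since $\eta_t/S\le h/2$, we have $kh\le s_{n_k}<kh+h/2$. Thus

$$\sum_{t\in I_k}\eta_t^2\ge\eta hS/2=5000\,h\delta.$$

Apply Lemma 4 with $A=4\rho U$, for every $k<K$ and every integer $U\in[2,2L]$. The total failure probability is at most

$$2L^4\cdot\frac{256(8\rho L)^2}{5000\,h\delta}\le\frac{7\rho^2L^9}{\delta}.$$

Work on $\Omega$, outside these failure events. The conclusion of (d) implies $\Pi_t(4\rho U)\le5U\delta(W_{t+1}-W_t)$. So if the hypothesis of (d) holds throughout $I_k$ with an integer $U$, then

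$$W_{n_{k+1}}-W_{n_k}\ge125h/U.\tag{B.1}$$

We prove by induction that

$$1-W_{n_k}\le m_k^2-20h,\qquad|X_{n_k}-s_{n_k}|\le4h\qquad(1\le k\le K).\tag{B.2}$$

**Step 1: The first block.** For $k=1$, the second bound follows from (a). If $W_{n_1}<22h$, then (d) applies throughout $I_0$ with $U=2$. Then (B.1) gives $W_{n_1}\ge62h$, a contradiction. So $1-W_{n_1}\le1-22h\le m_1^2-20h$.

**Step 2: The speed of $X$.** Assume (B.2) for some $k<K$. Let $t\in I_k$ satisfy $|X_t-s_t|\le4h$. Then

$$1-\tilde X_t\ge m_k-6h,\qquad1-\tilde W_t+h\le m_k^2-19h.$$

Put $U=\min\{L,(m_k-11h)^{-1}\}\ge1+11h$. Since $(m_k-11h)(m_k-8h)\ge m_k^2-19h$, condition (c) gives $\tilde a_t\ge1+\log U\ge1+2h$. Also $\tilde W_t-\tilde X_t\ge h$.

By (b), $X_{t+1}-s_{t+1}=X_t-s_t$. Induction on $t$ proves the second bound in (B.2) for $k+1$.

**Step 3: The growth of $W$.** Suppose that the first bound fails for $k+1$. Then, throughout $I_k$,

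$$1-\tilde W_t-h\ge m_k^2-23h,\qquad h\le1-\tilde X_t\le m_k+4h.$$

Since $m_k^2\ge100h$, condition (d) applies with $U=\lceil2/m_k\rceil\le\min(2L,3/m_k)$. By (B.1), $W$ increases on $I_k$ by at least $41hm_k\ge m_k^2-m_{k+1}^2$. This gives the first bound for $k+1$, a contradiction. So (B.2) holds.

At $k=K$, the computation in Step 2 shows that (c) applies at time $T$ with $U=L$. Hence $a_T\ge1+\log L$. □

### C Proof of Corollary 3

**Sufficiency.** We use a weighted form of the suffix argument of Shamir and Zhang (2013). Related bounds for general steps appear in Liu and Zhou (2024). Constants $C$ may depend on the problem but not on time.

Strong convexity gives $\|w_{t+1}-w_t\|\le C\eta_t$. The three-point identity and convexity then give

$$D_\Psi(w,w_{t+1})-D_\Psi(w,w_t)\le\eta_t\big[F(w)-F(w_t)+\langle w-w_t,N_t\rangle\big]+C\eta_t^2.\tag{C.1}$$

Put

$$f_t=\mathbb EF(w_t)-\min F,\qquad\Sigma_k=\sum_{t=k}^T\eta_t,\qquad M_k=\Sigma_k^{-1}\sum_{t=k}^T\eta_tf_t.$$

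Summing (C.1) with $w$ a minimizer shows that $M_1\to0$ as $T\to\infty$. Summing from $k$ with $w=w_k$ shows that $M_k-f_k\le C\eta_k$. Consequently,

$$M_{k+1}-M_k=\frac{\eta_k(M_k-f_k)}{\Sigma_{k+1}}\le\frac{C\eta_k^2}{\Sigma_{k+1}}.$$

Fix $\varepsilon>0$. Let $l$ be the largest index with $\Sigma_l\ge\varepsilon$, and let $n$ be the largest with $\Sigma_n\ge\Sigma_1/2$. Both tend to infinity with $T$. For large $T$ we have

$$n\le l,\qquad\eta_n\le\varepsilon,\qquad\Sigma_l\le2\varepsilon,\qquad\Sigma_1\le2n.$$

Since $F$ is Lipschitz, $f_T\le M_l+C\varepsilon$. For $n\le k<l$ we have $\eta_k\le\Sigma_{k+1}$, so $\eta_k/\Sigma_{k+1}\le2\log(\Sigma_k/\Sigma_{k+1})$. Therefore

$$f_T\le M_1+\frac{C}{\Sigma_1}\sum_{k\le T}\eta_k^2+C\eta_n\log\frac{2n}{\varepsilon}+C\varepsilon.$$

Under statement 1, the first three terms tend to zero. As $\varepsilon$ is arbitrary, $f_T\to0$.

**Necessity.** If $\Sigma=\sum_t\eta_t<\infty$, take the Euclidean mirror map and $F(w)=H(\Sigma+2-w(1))$, with $N_t=\xi_te_3$. Then $w_t(1)\le\Sigma$, so $F(w_t)\ge\frac32$ for all $t$.

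If $\eta_t\log t\not\to0$, there are $c>0$ and an infinite set $\mathcal T$ on which $\eta_T\log T\ge c$. Theorem 2 with $\theta=\frac14$ then gives $\mathbb P(F(w_{T_j})\ge c\,c_{1/4})\to1$. □

## References

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68.

Beretta, G., Cesari, T., & Colomboni, R. (2026). The last iterate of the projected stochastic subgradient method pays a logarithm, even in dimension one. arXiv:2610.30143.

Beretta, G., Cesari, T., Colomboni, R., & Paudice, A. (2026). Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922.

Bolte, J., & Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*. arXiv:2001.07999.

Cesari, T., & Colomboni, R. (2026). Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. arXiv:2612.11644.

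Duchi, J. C., Shalev-Shwartz, S., Singer, Y., & Tewari, A. (2010). Composite objective mirror descent. In *COLT*, 14–26.

Harvey, N. J. A., Liaw, C., Plan, Y., & Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent. In *COLT*. arXiv:1812.05217.

Lei, Y., & Zhou, D.-X. (2017). Analysis of online composite mirror descent algorithm. *Neural Computation*, 29(3).

Lei, Y., & Zhou, D.-X. (2020). Convergence of online mirror descent. *Applied and Computational Harmonic Analysis*. arXiv:1802.06357.

Liu, Z., & Zhou, Z. (2024). Revisiting the last-iterate convergence of stochastic gradient methods. In *ICLR*. arXiv:2312.08531.

Shamir, O., & Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*, 71–79.
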